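# The Price of a Single Valley: Forward KL Greedification Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized actor replaces the greedy step of policy iteration by the minimization of a loss. Chan et al. (2021) found that the two standard losses have opposite strengths. The reverse KL to the Boltzmann policy guarantees improvement but can have several valleys, while the forward KL has a single valley and no such guarantee. We show that this trade-off is unavoidable and has a computational cost.

First, we prove a dichotomy for greedification operators with a continuous backup. An approximate fixed point is easy to find when the discount times the Lipschitz constant of the backup is at most one, and the problem is PPAD-complete otherwise. Second, any nontrivial continuous projection of the Boltzmann policy onto a class with fewer parameters than a softmax is on the hard side, at every discount. Third, for Gaussian policies, the forward KL is hard even when every action-value function is concave. On such problems, exact forward KL policy iteration can take exponentially many steps at any fixed discount, and predicting whether it succeeds is PSPACE-hard. With the reverse KL, it converges geometrically.

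## 1 Introduction

Policy iteration evaluates a policy and then makes it greedy for the resulting action values. With continuous or factored actions, the policy usually belongs to a small class, such as the Gaussians. Greedification then has two parts: form a target from the action values, and fit the policy to it by minimizing a divergence.

Chan et al. (2021) studied this step for the Boltzmann target, with the reverse KL (RKL) and the forward KL (FKL). They proved that reducing the RKL improves the policy, while reducing the FKL need not. Their experiments showed an advantage for the FKL: its loss surface had one valley where the RKL had two. They asked for convergence guarantees, and they conjectured that large differences arise mainly for multimodal targets. They also proposed trying other divergences, targets and parameterizations.

For the RKL, exact minimization converges to the best policy in the class (Haarnoja et al., 2018), and there are guarantees for single gradient steps (Zorba and Valko, 2026). Less is known for the FKL. Laroche and Tachet des Combes (2022) modify its zero-temperature version to restore monotonicity. Sanokowski et al. (2026) prove that their FKL method converges when the critic is fixed and the fit is exact.

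Two questions remain. Can an FKL actor be made to settle down, through suitable step sizes, state weightings or amounts of reduction? And does some other loss combine a single valley with the guarantees of the RKL?

The classical theory gives sufficient conditions only. Continuous action selection ensures that fixed points exist (de Farias and Van Roy, 2000). Convergence follows if the backup is a non-expansion (Littman and Szepesvári, 1996), or if the policy varies slowly enough with the values (Perkins and Precup, 2002). Without such conditions there can be several fixed points (Asadi and Littman, 2017). These results leave open that a better algorithm could always find one.

We give negative answers to both questions, with the following contributions.

1. We determine exactly when the fixed points of a greedification operator are tractable (Theorem 1). This is a converse to the non-expansion condition.
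2. We show that a single valley is incompatible with policy improvement, and forces hardness, when the policy class has too few parameters (Theorem 2). The parameter count is sharp.
3. We show that no algorithm can efficiently make a Gaussian FKL actor approximately stationary, unless PPAD is solvable in polynomial time. This holds with exact, concave action values (Theorem 3).
4. We give an unconditional exponential lower bound for exact FKL policy iteration, and show that its outcome is PSPACE-hard to predict (Theorem 4).

The proofs draw on several earlier ideas. Encoding gates as states is how PPAD-hardness is proved for stochastic games (Daskalakis et al., 2023; Jin et al., 2023). There the players have different rewards, whereas we have one agent and one reward. A transition from contraction to hardness also appears in performative prediction (Anagnostides et al., 2026), where the reduction may design the map. Here the operator is fixed in advance, and only the MDP can be chosen. Our use of the Borsuk–Ulam theorem follows the theory of continuous widths (DeVore et al., 1989). Theorem 2(a) is a relative of the dimension bounds for convex surrogate losses (Ramaswamy and Agarwal, 2016).

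## 2 Problem Formulation

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$, an action set $\mathcal A$ and a rational discount $\gamma\in(0,1)$. To describe continuous actions finitely, we let action $a$ trigger *outcome* $i\in\{1,\dots,K\}$ with a fixed probability $\psi_i(a)$. Outcome $i$ in state $s$ pays $r(s,i)$ and leads to state $t$ with probability $P(t\mid s,i)$. Any missing probability ends the episode.

We use two cases.

- **Cells.** The $\psi_i$ are indicators of a partition of $\mathcal A$ into cells of finite positive volume. This includes discrete actions, under counting measure. The continuous Switch-Stay environment of Chan et al. has two cells.
- **Interpolation.** Here $\mathcal A=[-1,1]$ and $\psi(a)=(a_-,\,1-|a|,\,a_+)$, where $a_\pm=\max(\pm a,0)$. Rewards and transitions are then piecewise linear in $a$.

We identify $q\in\mathbb R^K$ with the function $a\mapsto\sum_iq_i\psi_i(a)$. The norm $\|\cdot\|$ is the maximum norm.

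The policy class is $\{\pi_\theta:\theta\in\Theta\subseteq\mathbb R^m\}$, and a policy assigns a parameter $\theta(s)$ to each state. Let $p_\theta$ be the distribution of the outcome under $\pi_\theta$, and let $h(\theta)$ be a bonus added to the reward. Both are continuous in $\theta$. Soft values use $h(\theta)=\tau\mathcal H(\pi_\theta)$, where $\mathcal H$ is the entropy and $\tau>0$ is the temperature. Unregularized values use $h=0$. Define

$$
J(\theta,q):=\langle p_\theta,q\rangle+h(\theta),\qquad
q_V(s)_i:=r(s,i)+\gamma\sum_tP(t\mid s,i)V(t).
$$

The value function $V^\theta$ of a policy solves $V(s)=J(\theta(s),q_V(s))$. Its action values are $Q^\theta(s):=q_{V^\theta}(s)$.

## 3 Approximate Greedification

### 3.1 Operators and Their Fixed Points

A *greedification operator* is a map $G:\mathbb R^K\to\Theta$ with $G(q+c\mathbf 1)=G(q)$ for all $c\in\mathbb R$. Policy iteration with $G$ sets $\theta_{k+1}(s)=G(Q^{\theta_k}(s))$. The *backup* of $G$ and its Bellman operator are

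$$
M(q):=J(G(q),q),\qquad (TV)(s):=M(q_V(s)).
$$

Note that $M(q+c\mathbf 1)=M(q)+c$. We have $V=TV$ exactly when $V$ is the value of a policy that greedification leaves unchanged.

Usually $G(q)$ minimizes a loss that is continuous in $(\theta,q)$. We say that the loss has a *single valley* if its minimizer is unique and stays in a compact subset of $\Theta$ while $q$ stays bounded. In that case $G$ is continuous, because every limit of minimizers is a minimizer.

### 3.2 The RKL and the FKL

The Boltzmann target is $\mathcal B_\tau q\propto e^{q/\tau}$. With soft values,

$$
\tau\,\mathrm{KL}(\pi_\theta\,\|\,\mathcal B_\tau q)=\tau\log\int e^{q/\tau}-J(\theta,q).
$$

The RKL operator therefore has $M(q)=\max_\theta J(\theta,q)$. This backup is $1$-Lipschitz for every policy class, even where the minimizer jumps.

The FKL operator minimizes $\mathrm{KL}(\mathcal B_\tau q\,\|\,\pi_\theta)$. As in Chan et al., a *Gaussian policy* plays $a=\tanh U$ with $U\sim N(\mu,\sigma^2)$. The FKL then has a unique stationary point. At that point, $\mu$ and $\sigma^2$ are the mean and variance of $\operatorname{artanh}a$ under $\mathcal B_\tau q$.

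With exact values and positive state weights, the FKL gradients vanish precisely at the fixed points of $G$. Step sizes and weightings change the path taken, but not these points.

## 4 Theoretical Results on Fixed Points and Convergence

We first classify all operators, then show where single-valley losses fall, and finally treat the Gaussian FKL. The proofs are in Appendix A.

### 4.1 Definitions and Assumptions

**Assumption 1.** The backup $M$ is continuous, and $h(G(q))=o(\|q\|)$ as $\|q\|\to\infty$.

This holds for any continuous operator with a bounded bonus. It implies that $T$ has a fixed point in every MDP (Lemma 5).

**Definition (Expansion).** The expansion $\Lambda\in[1,\infty]$ of $G$ is the Lipschitz constant of $M$ in the maximum norm.

**Definition (Fixed-point problem).** The input to $\mathrm{Fix}(G,\gamma,R,\varepsilon)$ is an MDP with rational data and rewards in $[-R,R]$. A solution is any $V$ with $\|V-TV\|\le\varepsilon$.

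The operator and the numbers $\gamma,R,\varepsilon$ are constants of the problem, so only the number of states grows. PPAD is the complexity class for which computing a Nash equilibrium is complete. It is widely believed not to be solvable in polynomial time.

### 4.2 A Dichotomy for Greedification Operators

**Theorem 1 (Dichotomy).** *Let $G$ satisfy Assumption 1.*

*(a) If $\gamma\Lambda\le1$, then $\mathrm{Fix}(G,\gamma,R,\varepsilon)$ is solved with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ applications of $T$, however many states there are. If $\gamma\Lambda<1$, the fixed point is unique and $O(\log\varepsilon^{-1})$ applications suffice.*

*(b) If $\gamma\Lambda>1$, there are constants $R$ and $\varepsilon>0$ for which $\mathrm{Fix}(G,\gamma,R,\varepsilon)$ is PPAD-complete.*

The intuition for (b) is as follows. The partial derivatives of $M$ sum to one, so $\Lambda>1$ means that one of them is negative somewhere. Raising the value of an action can then lower the value of the state. Two states that read the same two successors in opposite orders can multiply their difference by a factor greater than one. A cascade of such pairs acts as a comparator, and comparators compute circuits.

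The RKL with soft values has $\Lambda=1$, so it is tractable at every discount. The critic matters here. Consider a two-action softmax that equals the Boltzmann policy but is evaluated without entropy, as in Boltzmann Sarsa. At $\tau=1$ its backup is $M(x,0)=x/(1+e^{-x})$, whose slope at $x=2$ exceeds $1.09$. Hence $\Lambda>1.18$, and its fixed-point problem is PPAD-complete for every $\gamma\ge0.9$.

### 4.3 Greedification with a Single Valley

Call $G$ *improving* if $M(q)\ge J(\theta,q)$ for all $\theta$ and $q$. This is the policy improvement guarantee, restricted to one-step problems. Let

$$
\rho:=\min_i\ \liminf_{t\to\infty}\ p_{G(te_i)}(i).
$$

Thus $\rho$ measures how reliably $G$ selects an outcome that is far better than all the others.

With cells, let $b(q)$ be the vector of cell probabilities under $\mathcal B_\tau q$. We call $G$ a *Boltzmann projection* if $G(q)=\Pi(b(q))$ for a map $\Pi$ that is continuous on the closed simplex. It is *nontrivial* if the vectors $p_{\Pi(e_i)}$ are not all equal.

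**Theorem 2 (The price of a single valley).** *Let $G$ be continuous and satisfy Assumption 1.*

*(a) If $G$ is improving, then $m$ is at least the dimension of the affine hull of $\{p_\theta:\theta\in\Theta\}$.*

*(b) If $m\le K-2$, then $\Lambda\ge2\rho$. Hence Theorem 1(b) applies whenever $2\rho\gamma>1$.*

*(c) If $m\le K-2$ and $G$ is a nontrivial Boltzmann projection, then $\Lambda=\infty$. Hence Theorem 1(b) applies at every discount.*

The parameter count is sharp. A softmax over $K$ actions has $K-1$ parameters. With soft values, its FKL has a single valley, is improving, and has $\Lambda=1$.

One parameter fewer is enough for hardness. For example, let an action be a pair of bits, which the policy draws independently. Then $K=4$ and $m=2$. The FKL matches the two marginals of the target, so part (c) applies.

Parts (a) and (b) allow any divergence, any target and any parameterization. A continuous action space can be divided into $m+2$ cells for every $m$, so enlarging the class only postpones the obstruction. Already for the orthants of $[-1,1]^d$, avoiding it takes $2^d-1$ parameters per state.

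### 4.4 The FKL with Gaussian Policies

The hard instances of Theorem 2 may have multimodal action values. For Gaussian policies, multimodality is not needed.

Call an MDP *concave* if it uses interpolation, its rewards lie in $[-1,1]$ and are concave in $a$, and its transition probabilities are affine in $a$. Every policy then has concave action values, so every Boltzmann target is log-concave. Values in this subsection are soft.

Call a Gaussian policy $\theta$ *$\varepsilon$-stationary* if no state allows an FKL reduction greater than $\varepsilon$:

$$
\mathrm{KL}\big(\mathcal B_\tau Q^\theta(s)\,\|\,\pi_{\theta(s)}\big)-\min_{\theta'}\mathrm{KL}\big(\mathcal B_\tau Q^\theta(s)\,\|\,\pi_{\theta'}\big)\le\varepsilon\qquad\text{for all }s.
$$

**Theorem 3 (Stationarity is hard).** *For every $\gamma$ there are $\tau_0,\varepsilon>0$ with the following property. For each rational $\tau\le\tau_0$, finding an $\varepsilon$-stationary Gaussian policy in a concave MDP is PPAD-complete.*

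The next result concerns the iteration itself. Fix a start state. Let $g_k$ be the gap between the best soft return of a Gaussian policy and the soft return of the $k$-th iterate of exact FKL policy iteration.

**Theorem 4 (The iteration is slow and hard to predict).** *There is a universal constant $c>0$ with the following property. Fix $\gamma$, a number $\delta\in(0,c)$, and an initial Gaussian used at all states. For every sufficiently small rational $\tau>0$:*

*(a) For every $n$, there is a concave MDP with $O(n)$ states in which $g_k\ge c$ for $1\le k\le2^n$, although $g_k\le\delta$ for all large $k$.*

*(b) It is PSPACE-hard to distinguish concave MDPs with $g_k\le\delta$ for all large $k$ from those with $g_k\ge c$ for all $k\ge1$.*

On the same MDPs and policy class, RKL policy iteration satisfies $V^{\theta_{k+1}}\ge TV^{\theta_k}$ for its own operator $T$. Its gap is therefore $O(\gamma^k)$, independently of $n$.

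Exponential and PSPACE lower bounds are known for variants of ordinary policy iteration (Fearnley, 2010; Fearnley and Savani, 2015). They require an unbounded horizon, since those algorithms are strongly polynomial at a fixed discount (Ye, 2011). Theorem 4 holds even at $\gamma=0.01$.

### 4.5 Summary and Discussion

An easy greedification step and an easy overall problem are different things. The RKL must sometimes jump between valleys, and this keeps its backup monotone. A single-valley loss over a small class cannot jump. Its backup then expands somewhere, and an MDP can use that expansion to encode a hard problem.

Theorem 3 applies to all algorithms. It therefore covers every rule for step sizes, state weightings, momentum, averaging and the amount of reduction per step.

## 5 Discussion and Conclusion

We classified greedification operators by the complexity of their fixed points. Under the conditions of Theorem 2, changing the divergence, the target or the parameterization cannot give a small policy class both a single valley and the guarantees of the RKL.

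The results leave several ways forward. One can accept a loss with several valleys. One can use a class large enough to represent the target, as with a softmax over discrete actions; this is the setting in which Chan et al. saw almost no difference between the two divergences. One can also back up $\tau\log\int e^{q/\tau}$ in place of the actor's own value, so that the projection does not feed back into the critic.

Our results are worst-case statements, and the constants are not optimized. They concern the difficulty of making the actor agree with its critic, since the MDPs themselves are easy to solve. They do not cover targets that also depend on the previous policy, or the bias from estimating the FKL with finitely many sampled actions. Extending the dichotomy to those actors remains open.

## Appendix A. Proofs

We use four external results.

**Pure-Circuit** (Deligkas et al., 2022). An instance is a set of nodes, each of which is an output of exactly one gate. Cycles are allowed. One must label each node $0$, $1$ or $\bot$ so that every gate is satisfied.

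- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such a labelling is PPAD-complete.

**Membership in PPAD** (Etessami and Yannakakis, 2010). Consider self-maps $F$ of a cube that are computable in polynomial time and have polynomially bounded Lipschitz constants. Finding $x$ with $\|x-F(x)\|\le\varepsilon$ is in PPAD.

**Borsuk–Ulam.** A continuous map to $\mathbb R^m$ from a centered sphere in a normed space of finite dimension at least $m+1$ takes the same value at two opposite points.

**Universal approximation** (Leshno et al., 1993). If $\ell:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then finite sums $\sum_jc_j\ell(\alpha_j\cdot z+\beta_j)$ are dense in the continuous functions on any compact subset of $\mathbb R^k$.

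### A.1 Proofs for Section 4.2: A Dichotomy for Greedification Operators

**Lemma 5.** *Under Assumption 1 there is a number $B$, depending only on $G,\gamma,R$, such that $T$ maps $[-B,B]^{\mathcal S}$ into itself. This cube contains every $V$ with $\|V-TV\|\le1$, and it contains a fixed point.*

**Proof.** Choose $\delta>0$ with $\gamma(1+\delta)<1$. Assumption 1 gives a constant $C$ with $|M(q)|\le(1+\delta)\|q\|+C$. Hence

$$
\|TV\|\le\gamma(1+\delta)\|V\|+(1+\delta)R+C.
$$

Any integer $B\ge\big((1+\delta)R+C+1\big)/\big(1-\gamma(1+\delta)\big)$ works. Brouwer's theorem gives the fixed point. ∎

Call a pair of rational vectors $q\in\mathbb R^K$ and $u\in[0,1]^K$ *steep* if the function $\varphi(x):=M(q+xu)$ has a chord of slope greater than $(1+\gamma)/(2\gamma)$.

**Proposition 6.** *Suppose that Assumption 1 holds and $(q,u)$ is steep. Then $\mathrm{Fix}(G,\gamma,R,\varepsilon)$ is PPAD-hard for some $R$ and $\varepsilon>0$. In the hard instances, each state either has data that do not depend on the outcome, or has rewards $q+xu$ and transitions $u_iw+(1-u_i)w'$. Here $x$ is a number and $w,w'$ are subprobability vectors, all depending on the state.*

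**Proof.**

*Step 1: a map with two attracting points.* Let $\bar\varphi(x)=\int\varphi(x+y)\kappa(y)\,dy$, where $\kappa$ is a smooth probability density with compact support. If $\kappa$ is concentrated enough, $\bar\varphi$ still has a chord of slope greater than $(1+\gamma)/(2\gamma)$. By the mean value theorem, we can translate $\kappa$ so that $\bar\varphi'(0)>(1+\gamma)/(2\gamma)$. Let $[-Y,Y]$ contain the support of $\kappa$. Define

$$
F(d):=\bar\varphi(\gamma d)-\bar\varphi(-\gamma d)-(1+\gamma)d .
$$

This function is smooth and odd, and $F'(0)>0$. Assumption 1 gives $|\bar\varphi(x)|\le|x|+o(|x|)$, so $F(d)\le-(1-\gamma)d+o(d)$ as $d\to\infty$. Hence $F$ has a first positive zero $d_*$.

Choose $\eta\in(0,1)$ so small that $f(d):=d+\eta F(d)$ is increasing on $[-d_*,d_*]$. Then $f$ is odd, maps this interval into itself, and satisfies $f(d)>d$ on $(0,d_*)$. By monotonicity, its iterates satisfy

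$$
f^N(d)\to d_*\operatorname{sign}(d)\quad\text{uniformly on }\delta\le|d|\le d_*,\ \text{ for each }\delta>0. \tag{1}
$$

*Step 2: implementing $f$ with states.* A *signal* is an expression

$$
d=c+(w-w')\cdot V,
$$

where $|c|\le1$ and $w,w'$ are subprobability vectors on the states built so far. Convex combinations of signals are signals.

Given a signal $d$ and $y\in[-Y,Y]$, add two states $A$ and $A'$ with

$$
\begin{aligned}
r(A,\cdot)&=q+(y+\gamma c)u, & P(\cdot\mid A,i)&=u_iw+(1-u_i)w',\\
r(A',\cdot)&=q+(y-\gamma c)u, & P(\cdot\mid A',i)&=u_iw'+(1-u_i)w .
\end{aligned}
$$

Then $q_V(A)=q+(y+\gamma d)u+\gamma(w'\cdot V)\mathbf 1$, and symmetrically for $A'$. If $V=TV$ at these two states, then

$$
V(A)=\varphi(y+\gamma d)+\gamma w'\cdot V,\qquad V(A')=\varphi(y-\gamma d)+\gamma w\cdot V .
$$

Therefore

$$
V(A)-V(A')-\gamma c=\varphi(y+\gamma d)-\varphi(y-\gamma d)-\gamma d . \tag{2}
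$$

The left side of (2) is a signal. The average of the right side over $y\sim\kappa$ is $d+F(d)$.

Take a finite convex combination of the signals (2) that approximates this average. Mix it with $d$, using weights $\eta$ and $1-\eta$. The result is a signal that approximates $f(d)$ as closely as we wish, uniformly on compact sets. Stacking $N$ such layers gives an acyclic set of states whose final signal approximates $f^N(d)$ uniformly on $[-d_*,d_*]$.

All rewards are bounded by $R:=\|q\|+Y+1$, whatever the depth and the accuracy. We fix this $R$, and the corresponding $B$ from Lemma 5, before making any further choices.

*Step 3: comparators.* For each node $v$ of a Pure-Circuit instance, create two states $v^+$ and $v^-$, and put

$$
z_v:=\frac{V(v^+)-V(v^-)}{\gamma d_*}.
$$

Attach an affine function $L_v$ to each node.

- If $v$ is the output of a NOR gate with inputs $v_1,v_2$, let $L_v=-z_{v_1}-z_{v_2}-1$.
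- For the two outputs of a PURIFY gate with input $v_1$, use $z_{v_1}-\frac12$ and $z_{v_1}+\frac12$.

Choose $\lambda>0$ so small that each $\lambda L_v$ is a signal, and that $|\lambda L_v|\le d_*$ whenever $\|V\|\le B$. Pass this signal through $N$ layers, and write the resulting signal as $c+(w-w')\cdot V$.

For every outcome, give $v^+$ reward $\gamma c$ and transitions $w$. Give $v^-$ reward $0$ and transitions $w'$. If $V=TV$ on these states, then $V(v^+)-V(v^-)$ is $\gamma$ times the signal. So $z_v$ approximates $f^N(\lambda L_v)/d_*$.

By (1), we can choose $N$, and then the accuracy of the layers, so that

$$
|z_v|\le1.1,\qquad L_v\ge0.1\Rightarrow z_v\ge0.9,\qquad L_v\le-0.1\Rightarrow z_v\le-0.9, \tag{3}
$$

with a margin of $0.05$ in each conclusion.

Only three gadgets occur, one for each form of $L_v$. Each is finite and acyclic once its inputs are given, and $M$ is uniformly continuous on compact sets. Induction along the acyclic order shows that $z_v$ changes arbitrarily little under small errors in the equations $V=TV$, uniformly over inputs in $[-B,B]$. The same holds for small changes in the shifts and weights.

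We may therefore take all data rational and fix $\varepsilon\in(0,1)$, independent of the instance, such that (3) holds whenever $\|V-TV\|\le\varepsilon$. Here Lemma 5 supplies the bound $\|V\|\le B$.

*Step 4: decoding.* Label $v$ by $1$ if $z_v\ge0.9$, by $0$ if $z_v\le-0.9$, and by $\bot$ otherwise.

At a NOR gate, two inputs labelled $0$ give $L_v\ge0.8$. One input labelled $1$ gives $L_v\le-0.9+1.1-1=-0.8$.

At a PURIFY gate, the two values of $L$ differ by $1$, so one of them has magnitude at least $\frac12$. If the input is labelled $0$ or $1$, both have its sign and magnitude at least $0.4$.

By (3), every gate is satisfied. The MDP has a constant number of states per node. ∎

**Proof of Theorem 1.** The operator $T$ is $\gamma\Lambda$-Lipschitz. If $\gamma\Lambda<1$, part (a) follows from the contraction theorem.

If $\gamma\Lambda=1$, let $\omega=\varepsilon/(2B)$ and iterate $V_{k+1}=(1-\omega)TV_k$ from $V_0=0$. This map is a $(1-\omega)$-contraction of the cube in Lemma 5. Hence

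$$
\|V_k-TV_k\|\le\|V_k-V_{k+1}\|+\omega B\le(1-\omega)^kB+\varepsilon/2,
$$

which proves (a).

Now suppose $\gamma\Lambda>1$. Choose $q,q'$ with $M(q')-M(q)>\delta/\gamma$, where $\delta=\|q'-q\|$. Put $u=(q'-q+\delta\mathbf 1)/(2\delta)\in[0,1]^K$. Then

$$
\frac{M(q+2\delta u)-M(q)}{2\delta}=\frac{M(q')+\delta-M(q)}{2\delta}>\frac{1+\gamma}{2\gamma}.
$$

By continuity, a nearby rational pair is steep. Proposition 6 gives hardness.

For membership, replace $M$ by a fixed rational piecewise linear function within $\varepsilon/2$ of it on $[-R-B,R+B]^K$. Clip the resulting operator to $[-B,B]^{\mathcal S}$. This map is computable in polynomial time, has a bounded Lipschitz constant, and is within $\varepsilon/2$ of $T$. Any point that it moves by at most $\varepsilon/2$ is a solution. ∎

### A.2 Proofs for Section 4.3: Greedification with a Single Valley

**Proof of Theorem 2.** Let $E\subseteq\mathbb R^K$ be a subspace of dimension at least $m+1$. By Borsuk–Ulam, for every $t>0$ there is $q\in E$ with $\|q\|=t$ and $G(q)=G(-q)$. The linear terms in the two backups cancel, so

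$$
M(q)+M(-q)=2h(G(q))=o(t). \tag{4}
$$

*(a)* Let $E$ be the span of the differences $p_\theta-p_{\theta'}$, and suppose $\dim E\ge m+1$. Choose finitely many $\theta_j$ whose outcome distributions have differences spanning $E$. Then

$$
q\mapsto\max_j\langle p_{\theta_j},q\rangle-\min_j\langle p_{\theta_j},q\rangle
$$

is a norm on $E$. If $G$ is improving, $M(q)+M(-q)$ is at least this norm minus a constant. That contradicts (4).

*(b)* Assume $\Lambda<\infty$, and let $E=\{q:\sum_iq_i=0\}$. For the vector $q$ in (4), let $\Delta=\max q-\min q$, so that $\Delta\ge t$. Let $i$ be a maximizing coordinate, and put $q'=(\min q)\mathbf 1+\Delta e_i$.

The entries of $q-q'$ lie in $[0,\Delta]$, so $\|q-q'-\frac\Delta2\mathbf 1\|\le\frac\Delta2$. Therefore

$$
M(q)\ge M(q')-(\Lambda-1)\frac\Delta2\ge\min q+\rho\Delta-(\Lambda-1)\frac\Delta2-o(\Delta).
$$

The same argument applies to $-q$, whose minimum is $-\max q$. Adding the two bounds gives

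$$
M(q)+M(-q)\ge(2\rho-\Lambda)\Delta-o(\Delta).
$$

By (4), $\Lambda\ge2\rho$.

*(c)* Suppose $\Lambda<\infty$, and write $f(b)=p_{\Pi(b)}$. The bonus is bounded on the compact range of $\Pi$. Hence, as $t\to\infty$,

$$
M(q-te_j)/t\to-f_j(b'),
$$

where $b'$ is $b(q)$ conditioned on not choosing cell $j$.

Since $M$ is Lipschitz, this limit does not depend on $q$. So $f_j$ equals a constant $c_j$ on the relative interior of the face $\{b_j=0\}$, and by continuity on the whole face.

It follows that $f(b)-c$ vanishes outside the support of $b$. Its entries sum to $\chi:=1-\sum_jc_j$. In particular $f(e_i)=c+\chi e_i$, so nontriviality gives $\chi\ne0$.

Now apply Borsuk–Ulam to $v\mapsto\Pi(v_+)$ on the sphere $\{v:\sum_iv_i=0,\ \|v\|_1=2\}$. We obtain probability vectors $v_+$ and $v_-$, with disjoint supports, such that $f(v_+)=f(v_-)$. Then $f(v_+)-c$ vanishes everywhere, so $\chi=0$. This is a contradiction. ∎

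### A.3 Proofs for Section 4.4: The FKL with Gaussian Policies

Multiplying the rewards and the temperature by the same factor scales all values and leaves all Boltzmann targets unchanged. We work at $\tau=1$ and rescale at the end. Throughout, $G$ is the Gaussian FKL operator with interpolation. It is continuous because the two matched moments are.

**Lemma 7.** *The operator $G$ satisfies Assumption 1. Moreover, fix $\gamma$, $R$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that the following hold in every MDP with rewards in $[-R,R]$.*

*(i) If $\theta$ is $\varepsilon'$-stationary, then $\|V^\theta-TV^\theta\|\le\varepsilon$.*

*(ii) If $\|V-TV\|\le\varepsilon'$, then any policy with parameters within $\varepsilon'$ of $G(q_V(s))$ at each state is $\varepsilon$-stationary.*

**Proof.** The function $q$ is $2\|q\|$-Lipschitz on $[-1,1]$. So the density $\mathcal B_1q$ is at most $C(1+\|q\|)$, where $C$ denotes a universal constant.

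The function $\operatorname{artanh}$ is square integrable and does not decrease distances. Hence the Gaussian $G(q)=(\mu,\sigma^2)$ satisfies

$$
\mu^2+\sigma^2\le C(1+\|q\|),\qquad\sigma\ge\frac1{C(1+\|q\|)}. \tag{5}
$$

The entropy of $\tanh U$ is at most $\log2$ and at least $\frac12\log(2\pi e\sigma^2)-2\,\mathbb E|U|$. So (5) gives $|h|\le C(1+\|q\|)^{1/2}$, which proves Assumption 1.

The excess FKL of a parameter $\theta'$ is the KL divergence from the Gaussian $G(q)$ to the Gaussian $\theta'$. If it is at most $1$, the two variances agree up to a constant factor, and the means differ by $O(\sigma)$. So (5) also holds for $\theta'$, with a larger $C$. Every $1$-stationary policy therefore satisfies

$$
\|V^\theta\|\le R+\gamma\|V^\theta\|+C\big(1+R+\|V^\theta\|\big)^{1/2}.
$$

Its action values and parameters thus lie in compact sets that do not depend on the MDP. Part (i) follows by uniform continuity, since

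$$
(V^\theta-TV^\theta)(s)=J(\theta(s),Q^\theta(s))-J(G(Q^\theta(s)),Q^\theta(s)).
$$

In part (ii), Lemma 5 bounds $V$. As $\varepsilon'\to0$, the Bellman residual of $V$ under the given policy $\theta$ tends to zero uniformly. So does $\|V-V^\theta\|$, which is at most that residual divided by $1-\gamma$. Hence $\theta(s)$ is uniformly close to $G(Q^\theta(s))$. ∎

For $D\ge0$ and $x\in\mathbb R$, define the concave function

$$
q_{D,x}(a):=-Da_-+xa .
$$

As $D\to\infty$, its Boltzmann density tends to the density proportional to $e^{xa}$ on $(0,1)$. By dominated convergence, $G(q_{D,x})$ converges to a nondegenerate Gaussian $\theta_\infty(x)$, uniformly for bounded $x$. Define the *leak*

$$
\ell(x):=\mathbb E_{a\sim\pi_{\theta_\infty(x)}}[a_-].
$$

It measures how far the fitted policy extends into the penalized region, where the limiting target has no mass.

The function $\ell$ is continuous, with values in $(0,1)$. As $x\to-\infty$, both matched moments tend to zero, so $\ell(x)\to0$. In particular, $\ell$ is not a polynomial.

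**Proof of Theorem 3.** Choose $X>0$ with $\ell(-X)<\ell(0)$. Let $q=q_{D,0}$ and $u(a)=(1-a)/2$. Then $q+2Xu=q_{D,-X}+X$, so

$$
M(q+2Xu)-M(q)=D\big(\ell(0)-\ell(-X)\big)+o(D).
$$

For a large integer $D$, the pair $(q,u)$ is steep. Since $q$ is concave and $u$ is affine, the instances of Proposition 6 have concave rewards and affine transitions.

By Lemma 7(i), finding an $\varepsilon$-stationary policy in these instances is PPAD-hard for some $\varepsilon>0$. Scaling by any $\tau\le\tau_0:=1/R$ puts the rewards in $[-1,1]$ and preserves stationarity.

Membership follows from Lemma 7(ii) and the membership argument for Theorem 1. On a fixed compact set and to a fixed accuracy, $G$ can be evaluated from a finite table. ∎

For Theorem 4, we show that FKL policy iteration can run any recurrent neural network with activation $\ell$.

**Lemma 8.** *Fix $\gamma$, a number $W$, and a compact set $\Theta_0$ of Gaussians. Let $(\beta_s)$ and $(w_{st})$ be real numbers with $|\beta_s|+\sum_t|w_{st}|\le W$ for every $s$. For $D\ge2W/\gamma$, define an MDP by*

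$$
r(s,a)=-Da_-+\beta_sa,\qquad P(t\mid s,a)=\frac{|w_{st}|-a\,w_{st}}{\gamma D}.
$$

*For a policy $\theta$ with values in $\Theta_0$, let $y_s=\mathbb E_{\pi_{\theta(s)}}[a_-]$. Then $V^\theta(s)=-Dy_s+O(1)$. The next iterate is $G(q_{D,x_s})$ with $x_s=\beta_s+\sum_tw_{st}y_t+O(1/D)$. Its corresponding quantities $y'_s$ satisfy*

$$
y'_s=\ell\Big(\beta_s+\sum_tw_{st}y_t\Big)+o(1).
$$

*As $D\to\infty$, the errors are uniform over all such networks and policies.*

**Proof.** The transition probabilities are nonnegative and sum to at most $2W/(\gamma D)\le1$.

Rewards and bonuses are $O(D)$, so $\|V^\theta\|=O(D)$. The continuation term in the Bellman equation is therefore $O(1)$, as are the bonus and the term $\beta_sa$. This gives the formula for $V^\theta$.

Up to a term that does not depend on $a$,

$$
Q^\theta(s)(a)=-Da_-+a\Big(\beta_s-\frac1D\sum_tw_{st}V^\theta(t)\Big).
$$

This gives $x_s$. The last claim follows from the uniform convergence of $G(q_{D,x})$ on $|x|\le W+1$. ∎

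We apply the lemma with $\Theta_0$ containing the initial Gaussian and the closure of $\{G(q_{D,x}):D\ge0,\ |x|\le W+1\}$, which is compact. For large $D$, every iterate stays in this set, so the lemma holds at every iteration.

**Proof of Theorem 4.** Let $c=\frac14\min_{|x|\le1}\ell(x)$. Choose an integer $X\ge3$ such that $\ell\le\delta$ on $(-\infty,1-X]$.

*Step 1: a Boolean network.* Fix a deterministic Turing machine that uses $n$ tape cells on inputs of length $n$. Arrange that, on accepting, it moves to the first cell and stays there.

Encode each cell, together with any head state in it, by a bounded number of bits. One bit of the first cell records acceptance. Each bit at time $k+1$ is then a Boolean function of a bounded number of bits at time $k$.

By complementing bits where necessary, we may assume that the initial configuration is all zero. The acceptance bit starts at zero and is not complemented. Only finitely many Boolean functions occur.

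*Step 2: simulating the network.* For each of these functions $f$, universal approximation gives a sum

$$
\hat f(z)=\sum_jc_j\,\ell(\alpha_j\cdot z+\beta_j)
$$

such that $|\hat f(z)-f(\xi)|<1/(2X)$ whenever $\xi$ is Boolean and $\|z-\xi\|\le1/X$.

We may assume $\sum_jc_j=0$. To arrange this, add two constant terms with different values of $\ell$. Their coefficients can be chosen to have any prescribed sum while contributing zero to $\hat f$. We may then round all coefficients to rationals, keeping their sum zero.

For each bit $v$, create one state $(v,j)$ for each term in the approximation of its update rule. Define

$$
z_v:=\sum_jc_j\,y_{(v,j)}.
$$

Give state $(v,j)$ the input $\alpha_j\cdot z+\beta_j$, where $z$ lists the variables of the bits that $v$ reads. This input is affine in $y$. Add a start state $s_0$ with input $-Xz_{\mathrm{acc}}$, where $z_{\mathrm{acc}}$ is the variable of the acceptance bit.

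This is a network as in Lemma 8, with $O(n)$ states and with $W$ independent of $n$ and of the input.

Initially all $y_s$ are equal. So every $z_v$ is zero, matching the initial configuration. Suppose that $z$ is within $1/X$ of the configuration at time $k$. By Lemma 8, after one iteration it is within $1/(2X)+o(1)$ of the configuration at time $k+1$. For all sufficiently large $D$, independently of $n$ and $k$, this is at most $1/X$. Thus iterate $k$ encodes configuration $k$, for every $k$.

*Step 3: the return.* The best soft return of a Gaussian policy is $o(D)$ in absolute value. It is at most $(W+\log2)/(1-\gamma)$. For the lower bound, apply Lemma 8 to a fixed Gaussian with arbitrarily small $\mathbb E[a_-]$.

Rescale by $\tau=1/(2D)$, which gives a concave MDP with rewards in $[-1,1]$. By Lemma 8,

$$
g_{k+1}=\tfrac12\,\ell(-Xz_{\mathrm{acc}})+o(1),
$$

where $z_{\mathrm{acc}}$ is taken at iterate $k$.

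If the acceptance bit is $0$, the argument of $\ell$ lies in $[-1,1]$, so $g_{k+1}\ge2c-o(1)\ge c$. If the bit is $1$, the argument is at most $1-X$, so $g_{k+1}\le\delta/2+o(1)\le\delta$.

For (a), use a binary counter that accepts after at least $2^n$ steps. For (b), use a linear-space machine whose language is PSPACE-complete; one exists by padding. ∎
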